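# Sparse Adaptivity Along Boosting Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Run for long enough on an exponentially tailed loss, boosting approaches the maximum $\ell_1$-margin classifier. For noiseless labels from a sparse Gaussian teacher, this limit has error of order $n^{-1/3}$, up to logarithms. Stojanovic, Donhauser and Yang asked whether early stopping recovers the $n^{-1/2}$ rate of penalized estimators, and whether a better implicit bias is available. We answer both questions affirmatively.

Let the teacher have $s$ nonzero coordinates out of $d$, and set $\delta=s\log d/n$. With a stopping rule that does not use $s$, logistic boosting selects no irrelevant feature and satisfies
$$
\operatorname{err}(\theta_\tau)\lesssim\delta^{2/3}.
$$
The same holds for AdaBoost with learning rate at most $1/(4s)$ when $s\le n^{1/5}$. We also show that no stopping time improves AdaBoost's exponent $2/3$.

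For a loss with polynomial tail of order $p<1$, the stopped error is $O(\delta^{(1+p)/(1+2p)})$ and the error at convergence is $O(\delta^{1/(1+2p)})$. With $p=1/\log n$, stopped boosting attains $O(s\log d/n)$, which is optimal up to the logarithm.

## 1. Introduction

### 1.1 Boosting with a Sparse Teacher

We observe $n$ independent examples
$$
x_i\sim N(0,I_d),\qquad y_i=\operatorname{sign}\langle u,x_i\rangle ,
$$
where $d\ge n$ and $u$ is a unit vector with support $S$ of size $s$. With the coordinates as weak learners, boosting is greedy coordinate descent on a margin loss. We write
$$
\operatorname{err}(\theta)=\Pr\big(y\langle x,\theta\rangle\le0\big),
\qquad
\delta=\frac{s\log d}{n}.
$$

Chinot, Kuchelmeister, Löffler and van de Geer [6] proved that AdaBoost, run until it interpolates, has error at most $(s/n)^{1/3}$ up to logarithms. They asked whether exact sparsity permits a faster rate. Stojanovic, Donhauser and Yang [18] showed that it does not for the maximum $\ell_1$-margin classifier, whose error is $(\|u\|_1^2/n)^{1/3}$ up to logarithms. Maximizing the average margin under an $\ell_1$ penalty already gives $\delta^{1/2}$ [24].

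Section 6 of [18] therefore poses two problems. Does early-stopped coordinate descent on exponential losses attain the faster rate? Can the training procedure be given a better implicit bias? This paper treats both.

### 1.2 The Aligned Branch and the Exponent 2/3

Our starting point is Ky's analysis of population gradient flow for a Gaussian teacher [11]. Decompose
$$
\theta=\alpha u+v,\qquad v\perp u,\qquad \beta=\|v\|_2 .
$$
Near the aligned ray, the logistic gradient has size $\alpha^{-2}$ along $u$, while the restoring force across the ray has size $\beta/\alpha$. Ky uses this imbalance to show that gradient flow selects the aligned branch, and then describes the trajectory by its loss level.

The same imbalance suggests the following heuristic for boosting. About $n/\alpha$ examples carry appreciable weight. Some coordinate in $S$ has gradient at least of order $\alpha^{-2}/\sqrt s$, whereas the irrelevant coordinates have gradients of order at most $\sqrt{\log d/(n\alpha)}$. The greedy choice should therefore stay in $S$ until $\alpha\asymp\delta^{-1/3}$.

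At that point the whole gradient on $S$ has size $\alpha^{-2}$. Comparing with the restoring force gives $\beta\lesssim1/\alpha$, and hence
$$
\operatorname{err}(\theta)\asymp\frac{\beta}{\alpha}\lesssim\alpha^{-2}\asymp\delta^{2/3}.
$$
This is the square of the worst-case error at convergence. The sections below prove this bound for the discrete, finite-sample algorithm.

### 1.3 Contributions and Scope

There are four results.

1. **Adaptive early stopping.** Logistic boosting attains $\delta^{2/3}$ whenever $n\ge Cs\log d$. Polynomial tails improve the exponent, up to the value one (Theorem 3.2).
2. **The exponential loss.** AdaBoost also attains $\delta^{2/3}$. Until it stops, its test error is at most $C\sqrt s$ times the square of its training loss (Theorem 4.3).
3. **A lower bound for every stopping time.** For an explicit teacher, no AdaBoost iterate improves the exponent $2/3$ (Theorem 5.4).
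4. **A better implicit bias.** With a polynomial tail of order $p<1$, the limit of boosting has error exponent at least $1/(1+2p)>1/3$ (Theorem 6.2).

| Loss | Early stopped | At convergence |
|---|---|---|
| Exponential tail | $\delta^{2/3}$ | $\delta^{1/3}$ up to logarithms [6, 18] |
| Polynomial tail, $p<1$ | $\delta^{(1+p)/(1+2p)}$ | $\delta^{1/(1+2p)}$ |

All statements concern isotropic Gaussian features and noiseless labels. The upper bounds need no lower bound on the nonzero entries of $u$. The AdaBoost theorems restrict the sparsity and the learning rate, as discussed in Section 7.

### 1.4 Related Work

**Boosting and implicit bias.** Margin maximization by boosting with small steps is analysed in [20]. For gradient descent, polynomial tails are known to change the limiting direction [9, 17]. In the present model, the best earlier rate we know for boosting is the cube-root rate of [6, 18].

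**Early stopping under sparsity.** Recent work treats squared-loss boosting in regression [19], boosting on Gaussian mixtures [21], and gradient flow on a product parametrization with noisy logistic labels [8]. Stopping a greedy method when correlations reach the noise level is classical [4]. Our comparison with a run restricted to the true support follows Tropp and Gilbert [22].

**One-bit compressed sensing.** Binary iterative hard thresholding attains error $s/n$ up to logarithms when it is given $s$ [15]. For $s\ge2$, order $s/n$ is unavoidable even if $S$ is known [13]. Our results concern what boosting achieves and do not change these information-theoretic limits.

**Gaussian logistic geometry.** Besides [11], the difference between longitudinal and transverse curvature is central to the analyses of logistic estimators in [5, 10]. Our empirical bound on the restoring force uses the small-ball method [16].

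**Position of the present work.** The analysis in [11] concerns Fisher width and Euclidean gradient flow, without sparsity. We borrow its two-coordinate mechanism and its comparison with the aligned ray at matched loss. What remains to be controlled is sampling error, greedy selection among $d$ features, and unbounded exponential weights.

## 2. Greedy Descent and Finite-Sample Control

Constants $c,C$ are universal unless stated otherwise. Throughout, $\delta\le\delta_0$ for a sufficiently small constant $\delta_0$, and $o(1)$ refers to $n\to\infty$.

### 2.1 Signed-Margin Representation

By Gaussian symmetry,
$$
a_i:=y_ix_i=z_iu+g_i,\qquad z_i\sim|N(0,1)|,\qquad g_i\sim N(0,I-uu^\top),
$$
with $z_i$ and $g_i$ independent. The margin of $\theta=\alpha u+v$ is $m=\alpha z+\langle g,v\rangle$. For $\theta\ne0$, the error is the angle between $\theta$ and $u$ divided by $\pi$. In particular,
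$$
\operatorname{err}(\theta)=\pi^{-1}\arctan(\beta/\alpha)\qquad(\alpha>0).
$$
Population and sample averages are denoted by $\mathsf P$ and $\mathsf P_n$, and $\mathbb R^S$ is the space of vectors supported on $S$. Inside an average, $a_j$ means the $j$th coordinate of $a$. The $j$th column $(a_{ij})_{i\le n}$ is written $a^{(j)}$.

### 2.2 Algorithm and Stopping Rule

For a convex decreasing loss $\ell$, put $\psi=-\ell'$ and
$$
\widehat L(\theta)=\mathsf P_n\ell(m),\qquad
w_i=\psi(\langle a_i,\theta\rangle),\qquad
D(\theta)=-\nabla\widehat L(\theta)=\mathsf P_n[wa].
$$
Boosting starts at $\theta_0=0$. Each step updates a coordinate maximizing $|D_j(\theta_t)|$, with ties broken in a fixed order.

Let $\tau$ be the first time at which either all training margins are positive or
$$
\Big\|\sum_iw_ia_i\Big\|_\infty\le\lambda\|w\|_2,
\qquad \lambda=\lambda_0\sqrt{\log d}. \tag{1}
$$
Here $\lambda_0\ge4$ is a fixed constant. The value $4$ suffices in Section 3, and Section 4 uses a sufficiently large universal value.

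### 2.3 Uniform Bounds and the Restricted Run

**Lemma 2.1 (Sample regularity).** *With probability at least $1-C/d$, the following hold.*

1. *For all $i,j$, we have $|a_{ij}|,z_i\le M:=4\sqrt{\log d}$ and $\|a^{(j)}\|_2^2\le2n$.*
2. *If $H$ is an intersection of at most three halfspaces with normals in $\mathbb R^S$, then*
$$
\tfrac12\mathsf P(H)-C\delta\le\mathsf P_n(H)\le2\mathsf P(H)+C\delta. \tag{2}
$$
3. *If $I$ indexes the $k$ smallest $z_i$, for any $k\le n$, then*
$$
\Big\|\sum_{i\in I}g_i\Big\|_\infty\le4\sqrt{k\log d}. \tag{3}
$$
4. *If $h\ge\delta$ and $f$ is nonincreasing with $0\le f(z)\le\min(1,h/z)$, then*
$$
\|\mathsf P_n[f(z)g]\|_\infty\le C\sqrt{h\log d/n}. \tag{4}
$$

*Proof.* Parts 1 and 3 follow from Gaussian and chi-squared tails and a union bound, conditioning on the $z_i$ for part 3.

The class in part 2 has VC dimension $O(s)$. The relative deviation inequalities [3, Theorem 5.1] give, with probability at least $1-1/d$ and uniformly in $H$,
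$$
|\mathsf P_n(H)-\mathsf P(H)|\le C\sqrt{\delta\max\{\mathsf P_n(H),\mathsf P(H)\}} .
$$
This implies (2).

For part 4, write $f=\int_0^1\mathbf 1\{f>x\}\,dx$. By (2), the level set at $x$ contains at most $Cnh/x$ examples. Apply (3) and integrate. ∎

We work on this event from now on. The *restricted run* is the same algorithm, including its stopping rule, applied only to the columns in $S$.

**Lemma 2.2 (No false selections).** *With probability at least $1-C/d$, the following holds. If the restricted run stops within $2d^4$ steps, the full run has the same iterates and the same stopping time.*

*Proof.* The restricted weights $w_t$ are independent of the columns outside $S$, which are standard Gaussian. Except with probability $2d(2d^4+1)d^{-8}$, we therefore have $|\langle w_t,a^{(j)}\rangle|\le\lambda\|w_t\|_2$ for all $j\notin S$ and all times $t\le2d^4$ of that run.

Before the restricted run stops, some coordinate in $S$ exceeds this threshold, so both runs make the same choice. When it stops, the full stopping condition also holds. ∎

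## 3. Logistic and Polynomial Losses

We consider the logistic loss and the polynomial losses $\ell_p(m)=\int_m^\infty\psi_p$, with
$$
\psi_{\log}(m)=\frac1{1+e^m},\qquad
\psi_p(m)=(1+m_+)^{-1-p},\quad 0<p\le1 .
$$
Each of these functions $\psi$ is nonincreasing and $2$-Lipschitz, and satisfies
$$
0<\psi(m)\le(1+m_+)^{-1},\qquad \psi(0)\ge\tfrac12,\qquad -\psi'\ge\tfrac1{27}\ \text{ on }(0,2). \tag{5}
$$
In the exponents below, the logistic loss is assigned $p=1$.

### 3.1 Small Gradients Force Alignment

**Proposition 3.1 (Alignment at the noise level).** *Every $\theta\in\mathbb R^S$ satisfying (1) has*
$$
\operatorname{err}(\theta)\le C\delta^{(1+p)/(1+2p)},
$$
*where $C$ does not depend on $p$.*

*Proof.* Condition (1) implies, for every unit vector $e\in\mathbb R^S$,
$$
|\mathsf P_n[w\langle a,e\rangle]|\le\lambda_0\sqrt{\delta\,\mathsf P_nw^2}. \tag{6}
$$

*Aligned direction.* Let $W=\mathsf P_nw$. If $W\ge C\delta$, then (2) gives $\mathsf P_n(z\le W/8)\le W/2$. Since $w\le1$, it follows that $\mathsf P_n[wz]\ge W^2/16$, and (6) with $e=u$ gives $W^2\le C\sqrt{\delta W}$. Thus $W\le C\delta^{1/3}$ in all cases.

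By (5) and (2), $\mathsf P(m\le1)\le C\delta^{1/3}$. This probability is at least $\operatorname{err}(\theta)$ and at least $\Pr(\|\theta\|_2|N(0,1)|\le1)$. Hence $\alpha>0$ and
$$
h:=\frac{\max(1,\beta)}{\alpha}\le C\delta^{1/3}. \tag{7}
$$
The error is at most $h$. We may therefore assume that $\beta>0$ and that $h\ge K\delta$ for a large constant $K$.

For $x\ge0$ we have $\mathsf P(m\le x)\le(x+\beta)/\alpha\le(1+x)h$. Consequently,
$$
\mathsf P_nw^2\le\int_0^\infty\frac{2\,\mathsf P_n(m\le x)}{(1+x)^3}\,dx\le Ch. \tag{8}
$$

*Orthogonal direction.* Put $\zeta=\langle g,v\rangle/\beta$ and write
$$
-\mathsf P_n[w\zeta]
=\mathsf P_n\big[(\psi(\alpha z)-\psi(\alpha z+\beta\zeta))\zeta\big]-\mathsf P_n[\psi(\alpha z)\zeta].
$$
The left side is $O(\sqrt{\delta h})$ by (6) and (8). So is the last term, by (4).

Every summand in the first term on the right is nonnegative. By (2), the set $\{h\le z\le2h,\ \zeta\le-2\}$ has empirical mass at least $ch$. On this set the interval $[\alpha z+\beta\zeta,\alpha z]$ contains a subinterval of $[0,2]$ of length $\min(\beta,1)$. Indeed, it contains $[\alpha z-\beta,\alpha z]$ if $\beta\le1$, and $[0,1]$ otherwise. Using (5),
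$$
c\,h\min(\beta,1)\le C\sqrt{\delta h}.
$$
For large $K$ this forces $\beta<1$. Therefore $h=1/\alpha$ and
$$
\operatorname{err}(\theta)\le\beta h\le C\sqrt{\delta h}. \tag{9}
$$
Together with (7), this proves the logistic case.

*Polynomial tail.* A constant fraction of the examples satisfy $1\le z\le2$ and $\zeta\le0$. Their weights are at least $\psi_p(2\alpha)\ge h^{1+p}/9$. By (6) and (8),
$$
c\,h^{1+p}\le\mathsf P_n[wz]\le C\sqrt{\delta h}.
$$
Hence $h\le C\delta^{1/(1+2p)}$, and (9) completes the proof. ∎

### 3.2 The Stopped Estimator

The basic update adds $\eta D_j(\theta_t)$ to the selected coordinate $j$. In the next theorem it may be replaced by any finite step in that coordinate which decreases the loss at least as much and is computed from the current margins and the selected column. This covers line searches.

**Theorem 3.2 (Adaptive early stopping).** *Let $\eta\in[1/d,1/4]$, and use either the logistic loss or $\ell_p$ with $1/d\le p\le1$. With probability at least $1-C/d$, the time $\tau$ is finite, $\theta_\tau\in\mathbb R^S$, and*
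$$
\operatorname{err}(\theta_\tau)\le C\left(\frac{s\log d}{n}\right)^{\frac{1+p}{1+2p}} .
$$
*In particular, the error is $O(\delta^{2/3})$ for the logistic loss and $O(\delta)$ for $p=1/\log n$.*

*Proof.* The loss is $4$-smooth in each coordinate, so each restricted step decreases it by at least $\eta\|D_S\|_\infty^2/2$. Before stopping, some margin is nonpositive. Then $\|w\|_2\ge1/2$ and $\|D_S\|_\infty\ge1/n$. Since $\ell(0)\le d$, the restricted run stops within $2d^4$ steps, and Lemma 2.2 applies.

If all margins are positive at time $\tau$, then (2) bounds the error by $C\delta$. Otherwise we use Proposition 3.1. For $p=1/\log n$, note that $\delta^{-p/(1+2p)}\le n^p=e$. ∎

## 4. Dynamical Selection by AdaBoost

For $\ell(m)=e^{-m}$, a single badly classified example can dominate the weights, so (8) is no longer available. We show that the trajectory avoids such states.

Define the normalized weights and the edge vector by
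$$
q_i=\frac{w_i}{\sum_kw_k},\qquad E(\theta)=\sum_iq_ia_i=-\nabla\log\widehat L(\theta).
$$
AdaBoost with learning rate $\nu$ adds $\nu E_j(\theta_t)$ to the selected coordinate. This is Algorithm 1 of [6], whose feature rescaling corresponds to $\nu\asymp1/\log d$. Condition (1) reads $\|E\|_\infty\le\lambda\|q\|_2$.

### 4.1 Population and Empirical Edges

Let $\mu(\alpha)=\mathsf P[ze^{-\alpha z}]/\mathsf P[e^{-\alpha z}]$ and $\chi(\alpha)=\alpha+\mu(\alpha)$.

**Lemma 4.1 (Exact population edge).** *The population edge $R(\theta)=-\nabla\log\mathsf Pe^{-m}$ is*
$$
R(\theta)=\mu(\alpha)u-v=\chi(\alpha)u-\theta. \tag{10}
$$
*Moreover, $0\le\chi'\le1$ on $\mathbb R$. For $\alpha\ge0$,*
$$
\mathsf Pe^{-\alpha z}\asymp\mu(\alpha)\asymp\frac1{1+\alpha},
\qquad \mu(\alpha)\le\min(1,1/\alpha).
$$

*Proof.* Independence gives $\mathsf Pe^{-m}=e^{\beta^2/2}\mathsf Pe^{-\alpha z}$, and (10) follows. Completing the square shows that $\chi(\alpha)=\mathbb E[Z\mid Z>\alpha]$ for standard Gaussian $Z$, so $\chi$ is increasing. Also $-\mu'$ is a variance, so $\chi'\le1$ and $\mu(\alpha)\le\mu(0)<1$ for $\alpha\ge0$.

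The bound $\mu(\alpha)\le1/\alpha$ is the Mills ratio inequality. The orders of magnitude follow from the substitution $x=(1+\alpha)z$. ∎

Set $\sigma=\sqrt{(1+\alpha)/n}$ and
$$
\mathcal R=\Big\{\theta\in\mathbb R^S:\ 0\le\alpha\le2n^{1/3},\ \beta\le1,\ \max_i|\langle g_i,v\rangle|\le\log^{2/3}n\Big\}.
$$
After permuting coordinates and changing signs, we may assume $u_1\ge\dots\ge u_s>0$.

**Lemma 4.2 (Edge approximation).** *Let $s\le n^{1/5}$. With probability $1-o(1)$, every $\theta\in\mathcal R$ satisfies $\widehat L(\theta)\asymp(1+\alpha)^{-1}$, $\|q\|_2\asymp\sigma$, and*
$$
\|E_S(\theta)-R(\theta)\|_\infty\le\xi:=C\sigma\sqrt{\log n}+n^{1/100}\sqrt s\,\sigma\beta . \tag{11}
$$
*On the same event, for all $x,x'\in\mathbb R^S$ with $x_1\ge\dots\ge x_s$,*
$$
\max_i|\langle g_i,x+x'\rangle|\le C\sqrt{\log n}\,\big(\|x\|_2+\|x'\|_1\big). \tag{12}
$$
*The constants do not depend on $\lambda_0$.*

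See Appendix A.1 for the proof. Inequality (12) is useful because greedy updates keep the entries of $R$ nearly sorted.

### 4.2 The Loss–Error Relation and the Stopped Rate

**Theorem 4.3 (Early-stopped AdaBoost).** *Let $s\le n^{1/5}$ and $1/d\le\nu\le1/(4s)$, and let $\lambda_0$ be a sufficiently large universal constant. With probability $1-o(1)$, we have $\tau\le n/\nu$, and every $t\le\tau$ satisfies*
$$
\theta_t\in\mathbb R^S,\qquad \operatorname{err}(\theta_t)\le C\sqrt s\,\widehat L(\theta_t)^2 .
$$
*Moreover,*
$$
\operatorname{err}(\theta_\tau)\le C\left(\frac{s\log d}{n}\right)^{2/3}.
$$

*Proof.* Consider the restricted run, and put $\gamma=\|E_S\|_\infty$ and $\Gamma=\|R\|_\infty$. We prove by induction, up to and including its stopping time, that $\alpha\le2n^{1/3}$ and that for $j,k\in S$,
$$
\theta_j\ge0,\qquad
R_j\ge\tfrac12u_jR_k,\qquad
R_k\le R_j+\tfrac1s\ \text{ if } j<k. \tag{13}
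$$
These statements hold at $\theta=0$, where $R=\mu(0)u$.

*Consequences of the hypothesis.* Taking $k=j$ in the middle inequality gives $R\ge0$. Multiplying that inequality by $u_j$ and summing over $j$ gives
$$
\Gamma\le2\langle u,R\rangle=2\mu(\alpha). \tag{14}
$$
Also $0\le\langle\theta,R\rangle=\alpha\mu(\alpha)-\beta^2$. Hence $\beta\le1$ and $\|R\|_2\le\sqrt2$.

The vector with entries $\widetilde R_k=\min_{j\le k}R_j$ is nonincreasing and satisfies $0\le\widetilde R\le R$. By (13), $\|R-\widetilde R\|_1\le1$. Since $\langle g_i,v\rangle=-\langle g_i,R\rangle$, inequality (12) shows that $\theta\in\mathcal R$ for large $n$.

On $\mathcal R$ we have $\sigma\le2n^{-1/3}$ and $\beta\le\min(1,\sqrt s\,\Gamma)$. Therefore
$$
s\xi=o(1),\qquad \xi\le C\sigma\sqrt{\log n}+o(1)\,\Gamma. \tag{15}
$$

*Induction step.* If the run has not stopped, then $\gamma>c\lambda\sigma$. Using $\Gamma\le\gamma+\xi$ in (15), we obtain $\xi\le\gamma/10$ for large $\lambda_0$. By (14),
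$$
c\lambda\sigma<\gamma\le3\min(1,1/\alpha).
$$
Thus $\alpha\le n^{1/3}$. The step has length at most one, so the next iterate has $\alpha\le2n^{1/3}$.

Since $R\ge0$ and $\xi<\gamma$, the selected coordinate $j$ has $E_j=\gamma>0$. The step therefore increases $\theta_j$ and $\alpha$. By (10), it changes $R$ in two stages: it subtracts $\nu\gamma$ from $R_j$, and then adds a nonnegative multiple of $u$.

The second stage preserves both conditions on $R$ in (13). The first stage can endanger only the inequalities that bound $R_j$ from below. After it, for every $k$,
$$
R_j\ge0.65\gamma,\qquad R_k\le1.1\gamma,\qquad R_k-R_j\le2\xi+\nu\gamma\le1/s .
$$
This closes the induction.

*Conclusion.* Each step increases $\|\theta\|_1$ by at least $\nu/\sqrt n$, while $\|\theta\|_1\le3\sqrt s\,n^{1/3}$ on $\mathcal R$. The run therefore stops within $n/\nu\le d^2$ steps, and Lemma 2.2 identifies it with the full run.

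For $\alpha\ge1$, inequality (14) gives
$$
\operatorname{err}(\theta)\le\frac{\beta}{\alpha}\le\frac{2\sqrt s}{\alpha^2}\le C\sqrt s\,\widehat L(\theta)^2 .
$$
For $\alpha<1$ the same conclusion holds because $\widehat L\asymp1$.

If $\theta_\tau$ separates the sample, its error is $O(\delta)$ by (2). Otherwise $\gamma\le C\lambda\sigma$ at time $\tau$, and (15) gives $\Gamma\le C\lambda\sigma$. Hence
$$
\mu(\alpha)^2+\beta^2=\|R\|_2^2\le C\delta(1+\alpha).
$$
The first summand forces $\alpha\ge c\delta^{-1/3}$. The second then gives $\beta/\alpha\le C\sqrt{\delta/\alpha}\le C\delta^{2/3}$. ∎

## 5. A Lower Bound Along the Entire Trajectory

We now let AdaBoost run indefinitely. In this section $s\ge2$ and $A\ge2$ are fixed, $n^2\le d\le n^A$, and
$$
u=\Big(\tfrac1{\sqrt2},\ \underbrace{\tfrac1{\sqrt{2s-2}},\dots,\tfrac1{\sqrt{2s-2}}}_{s-1},\ 0,\dots,0\Big). \tag{16}
$$
Unmarked constants remain independent of $s$ and $A$, although the $o(1)$ terms may depend on both. Put
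$$
\varepsilon=\delta^{1/3},\qquad \omega=\nu M^2,\qquad \gamma_t=\|E(\theta_t)\|_\infty,
$$
$$
B_t=-\log\widehat L(\theta_t),\qquad Q_t=\frac1{\sqrt s}\sum_{k<t}\nu\gamma_k .
$$
Thus $\|\theta_t\|_1\le\sqrt s\,Q_t$. We assume $\omega\le1/4$.

The function $-\log\widehat L$ is concave, and the entries of its Hessian are at most $M^2$ in absolute value. Consequently,
$$
B_{t+1}-B_t\ge(1-\omega)\sqrt s\,\gamma_t(Q_{t+1}-Q_t),
\qquad
\|E(\theta_{t+1})-E(\theta_t)\|_\infty\le\omega\gamma_t. \tag{17}
$$

### 5.1 Irrelevant Features and Near-Branch Stability

The next two lemmas are proved in Appendices A.2 and A.3.

**Lemma 5.1 (Correlations of irrelevant features).** *Let $\kappa=1/(50A)$. With probability $1-o(1)$, every nonzero $q\in\mathbb R^n$ satisfies*
$$
\max_{j\notin S}|\langle q,a^{(j)}\rangle|\ge c\sqrt{\log d}\,\|q\|_2,
$$
*and at most $n^{6/5}$ indices $j\notin S$ reach the fraction $1-\kappa$ of this maximum.*

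**Lemma 5.2 (Near-branch stability).** *Fix $K\ge1$ and $\rho_0>0$. With probability $1-o(1)$, the following holds for all $0\le\alpha\le3K/\varepsilon$, all $\vartheta\in(0,1]$, and all $v\perp u$ with $\|v\|_2\le\vartheta\varepsilon$ and $\|v\|_1\le\vartheta\sqrt s$. For every $\rho\ge0$,*
$$
\widehat L(\alpha u-\rho e_1+v)\ge\frac{c\,e^\rho}{1+\alpha}. \tag{18}
$$
*For $0\le\rho\le\rho_0$,*
$$
\|E(\alpha u-\rho e_1+v)-R(\alpha u-\rho e_1)\|_\infty
\le C_{K,\rho_0}\big(\vartheta+s^{-1/2}\big)\varepsilon . \tag{19}
$$

### 5.2 A Matched-Loss Envelope

Let $\gamma_*$ be the minimum of $\|\sum_iq_ia_i\|_\infty$ over probability vectors $q$. By duality this is the maximum $\ell_1$-margin. Its order is known [6, 18], and we include a short proof of the bound we need.

**Proposition 5.3 (Path length at matched loss).** *On the event of Lemma 5.1, and for large $n$, we have $\sqrt s\,\gamma_*\ge c\varepsilon$ and*
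$$
\widehat L(\theta_t)\le\max\big\{3e^4/Q_t,\ n^{-2/5}\big\}\qquad\text{for all }t\ge1. \tag{20}
$$
*If $Q_t\ge1/\varepsilon$, then for a universal $c_1>0$,*
$$
B_t\ge\log(1/\varepsilon)+c_1\varepsilon Q_t-C. \tag{21}
$$

*Proof.* If $q$ puts at least half of its mass on $\{z_i>\varepsilon\}$, pairing with $u$ gives $\sqrt s\,\|\sum_i q_ia_i\|_\infty\ge\varepsilon/2$. Otherwise (2) gives $\|q\|_2\ge c/\sqrt{n\varepsilon}$. Lemma 5.1 and the identity $\sqrt{\log d/(n\varepsilon)}=\varepsilon/\sqrt s$ then complete the proof of the first claim.

For (20), set $r_t=3e^{4+B_t}$. Suppose that $Q_t\le r_t$ and $e^{B_t}\le n^{2/5}$. Integrating (2) over level sets gives
$$
\widehat L(r_tu)\le2/r_t+C\delta\le3/r_t=e^{-B_t-4}.
$$
By concavity,
$$
4\le\langle E(\theta_t),r_tu-\theta_t\rangle\le2\sqrt s\,\gamma_tr_t .
$$
Now (17) gives $r_{t+1}-r_t\ge r_t(B_{t+1}-B_t)\ge Q_{t+1}-Q_t$. So $Q_t\le r_t$ persists until the loss falls below $n^{-2/5}$. The loss is decreasing, which proves (20).

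At the first time with $Q_t\ge1/\varepsilon$, we have $Q_t\le2/\varepsilon$ and, by (20), $B_t\ge\log(1/\varepsilon)-C$. Summing (17) from that time, with $\gamma_t\ge\gamma_*$, proves (21). ∎

### 5.3 Optimality of the Exponent

**Theorem 5.4 (Lower bound for every stopping time).** *There are universal constants $s_0$ and $c_0>0$, and a constant $c_A>0$ depending only on $A$, with the following property. Fix $s\ge s_0$, take the teacher (16), and let $0<\nu\le c_A/\log d$. With probability $1-o(1)$, simultaneously for all $t\ge0$,*
$$
\operatorname{err}(\theta_t)\ge c_0\sqrt\nu\,\delta^{2/3}.
$$
*On the same event, $\operatorname{err}(\theta_t)\ge c_0\delta^{2/3}$ whenever $\|\theta_t\|_0\le s\delta^{-2/3}$.*

*Proof.* Suppose that one of the claims fails at $\theta_t=\alpha u+v$. Put $b=\sqrt\nu$ for the first claim and $b=1$ for the second, and write $Q=Q_t$. Then $\alpha>0$ and $\beta\le4c_0b\varepsilon^2\alpha$. Therefore
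$$
\sum_{j=2}^s|\theta_{t,j}|\ge\alpha\sqrt{(s-1)/2}-\sqrt s\,\beta\ge\alpha\sqrt s/3, \tag{22}
$$
and $\alpha\le3Q$.

Every step has length at least $\nu\gamma_*$, so $\|\theta_t\|_0\le t\le CsQ/(\nu\varepsilon)$. For either claim we thus have $b^2\|v\|_0\le Cs\varepsilon^{-2}(1+\varepsilon Q)$. It follows that
$$
\beta\le12c_0\varepsilon^2Q,\qquad
\|v\|_1\le Cc_0\sqrt s\,\varepsilon Q\sqrt{1+\varepsilon Q}. \tag{23}
$$

*Long paths.* Suppose that $\varepsilon Q>K$, where $K$ is a large universal constant. The set $I=\{i:z_i\le c_1\varepsilon/6\}$ has at least $cn\varepsilon$ elements. Jensen's inequality on $I$ and (3) give
$$
B_t\le\log\frac n{|I|}+\frac1{|I|}\sum_{i\in I}\langle a_i,\theta_t\rangle
\le\log\frac1\varepsilon+C+\frac{c_1}2\varepsilon Q+\frac{C\varepsilon}{\sqrt s}\|v\|_1 .
$$
Comparing with (21), and fixing $K$ large, we obtain a universal $c_2>0$ with
$$
\|v\|_1\ge c_2\sqrt s\,Q. \tag{24}
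$$
If $\varepsilon Q\le1/\varepsilon$, this contradicts (23) for large $n$.

If $\varepsilon Q>1/\varepsilon$, let $q^*$ attain $\gamma_*$ and define
$$
J=S\cup\{j:|\langle q^*,a^{(j)}\rangle|\ge(1-\kappa)\gamma_*\}.
$$
Lemma 5.1 gives $|J|\le s+n^{6/5}$. The smallest margin is at most the $q^*$-average of the margins, so (17) yields
$$
(1-\omega)\gamma_*\sqrt s\,Q\le B_t\le\log n+\gamma_*\big(\sqrt s\,Q-\kappa\|v_{J^c}\|_1\big).
$$
Here $\gamma_*\sqrt s\,Q\ge c/\varepsilon\gg\log n$. Hence $\|v_{J^c}\|_1\le(\omega/\kappa+o(1))\sqrt s\,Q$. Also
$$
\|v_J\|_1\le\sqrt{|J|}\,\beta\le Cn^{3/5}\varepsilon^2Q=o(Q).
$$
Choosing $c_A$ so that $\omega\le\min(1/4,\kappa c_2/2)$ contradicts (24).

*Short paths.* Suppose that $\varepsilon Q\le K$. For small $c_0$, (23) shows that $\alpha$ and $v$ satisfy the hypotheses of Lemma 5.2 with $\vartheta=Cc_0$.

Let $t'\le t$ be the earliest time such that every step from $t'$ to $t$ increases the first coordinate. We allow $t'=t$. Then
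$$
\theta_{t'}=\alpha u-\rho e_1+v\qquad\text{for some }\rho\ge0 .
$$
Inequality (22) also holds for $\theta_{t'}$, so $t'\ge1$ and $Q_{t'}\ge\alpha/3$. By (20) and $\widehat L(\theta_{t'})\le1$, we have $\widehat L(\theta_{t'})\le C/(1+\alpha)$. Then (18) bounds $\rho$ by a universal constant $\rho_0$.

By Lemma 4.1, for some $\Delta\in[0,\rho/\sqrt2]$,
$$
R(\alpha u-\rho e_1)=(\mu(\alpha)-\Delta)u+\rho e_1 .
$$
The first entry is at least $(\mu(\alpha)+\rho)/2$. Every other entry is at most $(\mu(\alpha)+\rho)/\sqrt s$ in absolute value. Since $\mu(\alpha)\ge c\varepsilon$, inequality (19) shows, for large $s_0$ and small $c_0$, that
$$
E_1(\theta_{t'})>2|E_j(\theta_{t'})|\qquad\text{for all }j\ne1. \tag{25}
$$

The step that produced $\theta_{t'}$ used a signed coordinate direction $e\ne e_1$. By (17),
$$
\langle E(\theta_{t'}),e\rangle\ge\frac{1-\omega}{1+\omega}\,\gamma_{t'}>\frac{\gamma_{t'}}2 .
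$$
This contradicts (25). ∎

For $\nu=c_A/\log d$ and large $n$, Theorems 4.3 and 5.4 both apply. The error of $\theta_\tau$ is then of exact order $\delta^{2/3}$. Even a stopping time chosen with knowledge of $u$ gains at most a factor $O(\sqrt{\log d})$.

## 6. Beyond Early Stopping

We return to $\ell_p$ and let the algorithm run forever with a fixed step size $\eta\in(0,1/4]$. In this section $p\in(0,1)$ is fixed, and all constants, including $\delta_0$, may depend on $p$. For a vector with positive training margins, define
$$
F(\theta)=\mathsf P_n\big[\langle a,\theta\rangle^{-p}\big].
$$

### 6.1 Limiting Directions

The next lemma adapts the margin argument of [20] to a power mean.

**Lemma 6.1 (Power-mean margin).** *Every limit point $\bar\theta$ of $\theta_t/\|\theta_t\|_1$ has positive training margins and satisfies*
$$
F(\bar\theta)\,\|\bar\theta\|_1^p\le F(u)\,\|u\|_1^p . \tag{26}
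$$

*Proof.* The descent inequality in the proof of Theorem 3.2 gives $D(\theta_t)\to0$. Since $\langle D,u\rangle=\mathsf P_n[wz]$ and every $z_i$ is positive, all weights tend to zero. Thus all margins tend to infinity, and the curvature along each step tends to zero. Hence
$$
\widehat L(\theta_t)-\widehat L(\theta_{t+1})\ge(1-o_t(1))\,\|D(\theta_t)\|_\infty\|\theta_{t+1}-\theta_t\|_1 .
$$

The power mean $H(x)=(n^{-1}\sum_ix_i^{-p})^{-1/p}$ is concave and homogeneous of degree one. Therefore $\langle\nabla H(x),z\rangle\ge H(z)$, where $z=(z_i)_{i\le n}$. Once all margins are positive, $G:=(p\widehat L)^{-1/p}$ equals $H((1+m_i)_{i\le n})$, so $\|\nabla G\|_\infty\ge H(z)/\|u\|_1$. As $G$ is a convex function of $\widehat L$,
$$
G(\theta_{t+1})-G(\theta_t)\ge(1-o_t(1))\frac{H(z)}{\|u\|_1}\|\theta_{t+1}-\theta_t\|_1 .
$$
Sum over $t$ and divide by $\|\theta_t\|_1$, which tends to infinity. The function $H$ extends continuously by zero to the boundary of the positive orthant, so both claims follow. ∎

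### 6.2 Error at Convergence

**Theorem 6.2 (Implicit bias of polynomial losses).** *With probability $1-o(1)$,*
$$
\limsup_{t\to\infty}\operatorname{err}(\theta_t)\le C_p\left(\frac{s\log d}{n}\right)^{\frac1{1+2p}} .
$$

*Proof.* Let $h=K\delta^{1/(1+2p)}$, so that $\sqrt\delta\le K^{-1/2}h^{1/2+p}$. We first choose $K$ large, and then choose $\delta_0$ so that $h$ is small. The set $I=\{i:z_i\le h\}$ has at least $cnh$ elements. Appendix A.4 shows that, with probability $1-o(1)$,
$$
F(u)\asymp1,\qquad \mathsf P_nz\le1,\qquad F(u)-\mathsf P_n(z+h)^{-p}\le Ch^{1-p}, \tag{27}
$$
and that for all $v\perp u$, with $x_-=\max(-x,0)$,
$$
\frac1{|I|}\sum_{i\in I}\langle g_i,v\rangle_-\ \ge\ \frac{\|v\|_2}{\sqrt{2\pi}}-C\|v\|_1\sqrt{\frac{\log d}{|I|}} . \tag{28}
$$

Scale a limiting direction $\theta$ so that $\|\theta\|_1=\|u\|_1$. Jensen's inequality, (26) and (3) give
$$
c\le\mathsf P_n\langle a,\theta\rangle\le\alpha\,\mathsf P_nz+4\sqrt\delta ,
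$$
so $\alpha\ge c$. Rescale to $\theta=u+v$. Then $N:=\|v\|_1/\sqrt s\le C$.

Convexity of $x^{-p}$ at $z+h$ gives
$$
(z+\langle g,v\rangle)^{-p}\ge(z+h)^{-p}-p(z+h)^{-1-p}\langle g,v\rangle .
$$
Average over the sample and apply (4) with $f(z)=(1+z/h)^{-1-p}$. Using (26) and (27),
$$
\left(\frac{\|u\|_1}{\|\theta\|_1}\right)^p\ge\frac{F(\theta)}{F(u)}\ge1-Ch^{1-p}-CK^{-1/2}N .
$$
The right side is at least $1/2$. Hence
$$
\|\theta\|_1-\|u\|_1\le C\sqrt s\,\big(h^{1-p}+K^{-1/2}N\big).
$$
Sparsity gives $\|\theta\|_1-\|u\|_1\ge\|v\|_1-2\|v_S\|_1\ge\sqrt s\,(N-2\beta)$. For large $K$, we conclude that
$$
N\le C(\beta+h^{1-p}).
$$

All margins are positive, so $\langle g_i,v\rangle_-\le h$ for $i\in I$. By (28),
$$
\beta\le Ch+CN\sqrt{\delta/h}\le Ch+Ch^p(\beta+h^{1-p}).
$$
Since $h$ is small, $\beta\le Ch$. This bounds the error of every limiting direction. ∎

## 7. Discussion and Conclusion

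The cube-root rate describes the end of the boosting trajectory. Earlier on, the same trajectory passes much closer to the teacher, and a data-driven test identifies when to stop.

**What is proved.** Early stopping attains $\delta^{2/3}$ for the logistic and exponential losses. This improves on both the rate at convergence and the rate $\delta^{1/2}$ asked for in [18]. For AdaBoost, no choice of stopping time improves the exponent. Polynomial tails improve the stopped rate to $s\log d/n$. They also beat $\delta^{1/2}$ with no stopping at all once $p<1/2$.

**What remains open.** Theorem 4.3 assumes $s\le n^{1/5}$ and $\nu\le1/(4s)$, which the logistic result does not need. Theorem 5.4 concerns the exponential loss, fixed $s$ and polynomial $d$. It loses a factor $\sqrt\nu$ for iterates with very large support. We have not proved matching lower bounds for fixed $p<1$. Correlated features and label noise are also outside the analysis.

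## Appendix A. Technical Proofs

We use Bernstein's inequality, Gaussian concentration and volumetric net bounds in their standard forms [2, 23].

### A.1 Proof of Lemma 4.2

Let $T=\log^{2/3}n$, and write $[x]$ for $x$ clipped to $[-T,T]$. With probability $1-o(1)$, all $z_i$ and all $|a_{ij}|$ with $j\in S$ are at most $T$.

For $\theta\in\mathbb R^S$ with $0\le\alpha\le2n^{1/3}$ and $\beta\le1$, consider
$$
f_\theta=e^{-k(\alpha z+[\langle g,v\rangle])}\phi,
\qquad k\in\{1,2\},\qquad \phi\in\{1\}\cup\{[a_j]:j\in S\}.
$$
These functions are bounded by $n^{o(1)}$ and satisfy
$$
\mathsf Pf_{\alpha u}^2\le\frac C{1+\alpha},\qquad
\mathsf P(f_\theta-f_{\alpha u})^2\le\frac{n^{o(1)}\beta^2}{1+\alpha}.
$$
Both $\mathsf Pf_\theta$ and $\mathsf P_nf_\theta$ are $n$-Lipschitz in $\theta$ for large $n$.

Apply Bernstein's inequality to $f_{\alpha u}$ on a one-dimensional net, and to $f_\theta-f_{\alpha u}$ on an $s$-dimensional net, both of mesh $n^{-3}$. With probability $1-o(1)$, uniformly in $\theta$,
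$$
(1+\alpha)|(\mathsf P_n-\mathsf P)f_\theta|
\le C\sigma\sqrt{\log n}+n^{o(1)}\big(\sqrt s\,\sigma\beta+s\sigma^2\big).
$$
The contribution of $s\sigma^2$ is $o(\sigma)$, because $s\sigma\le2n^{-2/15}$.

On $\mathcal R$, removing the clipping does not change the sample averages. By Cauchy–Schwarz, it changes the population averages by $O(e^{-T^2/4})$, which is smaller than any fixed power of $1/n$. We have $\mathsf Pw\asymp\mathsf Pw^2\asymp(1+\alpha)^{-1}$ and $\|R\|_\infty\le2$. The estimates for $\widehat L$, $\|q\|_2$ and $E_S$ now follow from
$$
\widehat L=\mathsf P_nw,\qquad
\|q\|_2^2=\frac{\mathsf P_nw^2}{n(\mathsf P_nw)^2},\qquad
E_j=\frac{\mathsf P_n[wa_j]}{\mathsf P_nw}.
$$

For (12), represent $g_{i,S}$ as $G_i-\langle G_i,u\rangle u$, with $G_i$ standard Gaussian in $\mathbb R^S$. Let $\Pi$ be the projection onto the cone of nonincreasing vectors. This cone has statistical dimension $\mathbb E\|\Pi(G_i)\|_2^2=\sum_{k\le s}1/k$ [1].

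Gaussian concentration bounds $\|\Pi(\pm G_i)\|_2$, $\|G_i\|_\infty$ and $|\langle G_i,u\rangle|$ by $C\sqrt{\log n}$ for all $i$, with probability $1-o(1)$. Since $\langle\pm G_i,x\rangle\le\|\Pi(\pm G_i)\|_2\|x\|_2$ on the cone, (12) follows. ∎

### A.2 Proof of Lemma 5.1

Choose $x$ so that $(d-s)\Pr(|Z|\ge x)=n^{1.1}$ for standard Gaussian $Z$. Since $d\ge n^2$, we have $c\log d\le x^2\le2\log d$. Gaussian tail estimates give
$$
(d-s)\Pr\big(|Z|\ge(1-2\kappa)x\big)\le Cn^{1.1}e^{2\kappa x^2}\le Cn^{1.18}.
$$
Fix a unit vector $q$. By binomial tail bounds [14], except with probability $2e^{-n^{1.1}}$, at least one of the values $|\langle q,a^{(j)}\rangle|$ with $j\notin S$ exceeds $x$, and at most $n^{6/5}$ of them exceed $(1-2\kappa)x$.

Take a union bound over a $1/n$-net of the sphere with at most $(3n)^n$ points. Replacing $q$ by a net point changes every correlation by at most $2/\sqrt n$. Both claims follow for large $n$. ∎

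### A.3 Proof of Lemma 5.2

Constants $C$ in this proof may depend on $K$ and $\rho_0$. Put $h_i=\langle g_i,v\rangle=\langle a_i,v\rangle$.

**Quadratic control.** For a standard Gaussian matrix $G$ with $k$ rows and a bounded set $V$, the Chevet–Gordon inequality [7] states that
$$
\mathbb E\sup_{v\in V}\|Gv\|_2\le\sqrt k\,\sup_{v\in V}\|v\|_2+\mathbb E\sup_{v\in V}\langle g,v\rangle,
\qquad g\sim N(0,I_d).
$$
Take $V=\{v\perp u:\|v\|_2\le\varepsilon,\ \|v\|_1\le\sqrt s\}$. Condition on the $z_i$, and use Gaussian concentration and a union bound over $k$. With probability $1-o(1)$, the sum of $h_i^2$ over the $k$ smallest $z_i$ is at most $C(k\varepsilon^2+s\log d)$, for all $k$ and all $v\in V$.

Integrating over the level sets of $e^{-\alpha z}$, and using (2) and $\delta=\varepsilon^3$, gives
$$
\mathsf P_n[e^{-\alpha z}h^2]\le C\varepsilon^2\,\mathsf P_ne^{-\alpha z}+C\varepsilon^3\le\frac{C\varepsilon^2}{1+\alpha}. \tag{29}
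$$

**The loss.** By (2), at least $cn/(1+\alpha)$ examples have $z_i\le1/(1+\alpha)$ and $g_{i1}\ge1$. By (29), at least half of them have $|h_i|\le1$ when $n$ is large. Their margins at $\alpha u-\rho e_1+v$ are at most $2-\rho$. This proves (18) with a universal constant.

**The edge.** Put $w^0=e^{-\alpha z+\rho a_1}$. For $\phi\in\{1,a_j,a_ja_k\}$ we have $\mathsf P(w^0\phi)^2\le C/(1+\alpha)$.

Clipping the coordinates involved at $M$ does not change the sample averages. It changes the means by $O(d^{-4})$ and makes the functions bounded by $n^{o(1)}$. Bernstein's inequality on a net of mesh $n^{-3}$ in $(\alpha,\rho)$ then gives, with probability $1-o(1)$ and uniformly in $\alpha,\rho,\phi$,
$$
(1+\alpha)|(\mathsf P_n-\mathsf P)[w^0\phi]|\le C\sqrt{\frac{(1+\alpha)\log d}{n}}\le\frac{C\varepsilon}{\sqrt s}. \tag{30}
$$

Now let $\phi\in\{1,a_j\}$. Hölder's inequality, conditionally on $z$, gives $(1+\alpha)|\mathsf P[w^0\phi h]|\le C\|v\|_2$. Expanding $h=\sum_kv_ka_k$ and applying (30),
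$$
(1+\alpha)|\mathsf P_n[w^0\phi h]|\le C\|v\|_2+\frac{C\varepsilon}{\sqrt s}\|v\|_1\le C\vartheta\varepsilon .
$$
Since $|h_i|\le M\sqrt s$ and $s,A$ are fixed, $e^{|h_i|}=n^{o(1)}$. By (29),
$$
(1+\alpha)\big|\mathsf P_n[w^0\phi\,(e^{-h}-1+h)]\big|\le n^{o(1)}\varepsilon^2=o(\varepsilon).
$$
Combining the three estimates gives, for large $n$,
$$
(1+\alpha)\big|\mathsf P_n[w^0e^{-h}\phi]-\mathsf P[w^0\phi]\big|\le C\big(\vartheta+s^{-1/2}\big)\varepsilon .
$$
Finally, $\mathsf Pw^0\asymp(1+\alpha)^{-1}$ and $R(\alpha u-\rho e_1)$ is bounded. Taking ratios proves (19). ∎

### A.4 Proof of (27) and (28)

The first two statements in (27) follow from the law of large numbers, since $p<1$. For the third, let $f(z)=z^{-p}-(z+h)^{-p}$. Then
$$
\mathsf Pf\le\int_0^\infty f=\frac{h^{1-p}}{1-p}.
$$
With probability $1-o(1)$, all $z_i$ exceed $1/(n\log n)$, so that $f(z_i)\le b:=(n\log n)^p$. The variance of $\mathsf P_n\min(f,b)$ is at most $Cbh^{1-p}/n$. This is $o(h^{2-2p})$, because $nh\ge n^{2p/(1+2p)}$. Chebyshev's inequality completes the proof of (27).

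For (28), condition on the $z_i$ and normalize $\|v\|_1\le1$. Each summand has mean $\|v\|_2/\sqrt{2\pi}$. Symmetrization and contraction [12] bound the expected supremum of the deviation by
$$
C\,\mathbb E\Big\|\frac1{|I|}\sum_{i\in I}g_i\Big\|_\infty\le C\sqrt{\frac{\log d}{|I|}} .
$$
The supremum is an $|I|^{-1/2}$-Lipschitz function of the Gaussian vectors. Gaussian concentration gives (28) with probability at least $1-1/d$. ∎
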